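# A Short Proof of the Best-Response Potential Theorem for Spatial Random Access Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a slotted-ALOHA network on an undirected interference graph, in which each user selects $M$ out of $K$ collision channels so as to maximize its own rate. Cohen, Nedić and Srikant showed that this game has an explicit best-response potential. We give a short proof of their theorem, with the same potential function, whenever that function is real-valued (positive collision-free rates and attempt probabilities below one). With the other users fixed, a user's rate is a sum of channel scores and the potential is the sum of their logarithms, up to scaling and an additive constant. Both are therefore maximized by the $M$ best channels. Ties are allowed, and the proof invokes no earlier result.

***Index Terms***: Best-response potential, collision channel, interference graph, slotted-ALOHA, Nash equilibrium.

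## I. Introduction

When wireless users share a band without a controller, each of them tends to move to the channels on which it currently does best. Every such move changes the load seen by nearby users, who may then move in turn. A protocol designer needs to know whether this process settles.

Consider $N$ users and $K$ collision channels. Each user selects $M$ channels and transmits over them with a fixed probability in each slot. A transmission is lost if a neighbor uses the same channel in the same slot. Cohen, Nedić and Srikant [1] call the resulting game the *Distributed Rate Maximization (DRM) game*. We are interested in a simple explanation of why best responses converge in it.

### A. Potential Games for Spectrum Access

Convergence is commonly proved by finding a function that increases whenever a user improves its payoff [2]. For $M>1$ the DRM game need not have such a function, since improvement paths can cycle [1]. A *best-response (BR) potential*, introduced by Voorneveld [3], asks for less: as a function of any one user's strategy, it must have the same maximizers as that user's payoff. The main theorem of [1], Theorem 1 there, provides a BR potential for the DRM game.

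### B. Main Results

(i) We give a short proof of [1, Theorem 1]. It covers every undirected graph, every $1\le M\le K$, all attempt probabilities below one and all positive collision-free rates. Positivity is implicit in the theorem, since the potential contains the logarithms of these rates. Zero rates are treated in the Appendix.

The proof in [1] compares a BR with a second strategy. It sorts both, pairs the dropped channels with the added ones, and expands the change in the potential over the neighbors affected by each pair. This produces six groups of terms, which are then rearranged twice. Here we read off the part of the potential that involves a given user and identify its maximizers directly. The pairing and the expansion are not needed, and both inclusions between the sets of maximizers are obtained at once, with ties allowed.

(ii) For completeness, we also recover the two convergence results of [1] by standard arguments, again for positive collision-free rates. BR dynamics in which users move only to gain reach an equilibrium almost surely under either update mechanism of [1]. For $M=1$ and backoff-based updates, the cooperative algorithm of [1] attains proportional fairness with limiting probability arbitrarily close to one when its noise is small enough. The proof in (i) does not depend on this material.

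### C. Related Work

Both ingredients of our proof are known in other settings. Our contribution is the observation that together they prove the theorem for all $M$. The only earlier proof for $M>1$ that we know of is the one in [1].

**Potentials for One Channel per User.** For $M=1$ the log-rate is affine in the interference, and a potential of the type given by Mavronicolas *et al.* [4] applies. This was used for spatial networks by Chen and Huang [5] and for fully connected networks by Cohen and Leshem [6]. The closest work is Yamamoto's survey [7], which simplifies the $M=1$ argument by viewing it as a bilateral symmetric interaction game in the sense of Ui [8]. Our identity (5) is Ui's form of the potential, with one term per user and one per edge. The same form appears for one arm per player in [9, Appendix I]. These arguments take the logarithm of the whole payoff, which does not split over channels when $M>1$.

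**Order Invariance of Best Responses.** The $M$-element sets of largest weight, and more generally the optimal bases of a matroid, depend only on the order of the weights [10]. Ackermann, Röglin and Vöcking [11] use this in matroid congestion games, where they replace delays by their ranks. Ghosh [12, Sec. 6.3] similarly applies an increasing function to marginal costs in games with divisible demands. We use the same idea, with the logarithm applied to each channel separately.

Section II fixes the notation. Section III proves the main theorem, Section IV treats the cooperative setting, and Section V concludes.

## II. Network Model

We use the model of [1]. The users $\mathcal N=\{1,\dots,N\}$ are the vertices of a simple undirected graph with edge set $E$, and $\mathcal I_n$ is the set of neighbors of user $n$. The channels form the set $\mathcal K=\{1,\dots,K\}$, and $\mathcal K_M$ is the family of its $M$-element subsets. A strategy $\sigma_n=(k_n,p_n)$ consists of a channel set $k_n\in\mathcal K_M$ and an attempt probability $p_n\in[0,1]$. We write $\sigma$ for a strategy profile and $\sigma_{-n}$ for the strategies of the users other than $n$.

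Let $u_n(k)$ be the collision-free rate of user $n$ on channel $k$. Except in the Appendix, we assume $u_n(k)>0$. The success probability and the log-interference of user $n$ on channel $k$ are

$$
v_n(k,\sigma_{-n})\triangleq\prod_{j\in\mathcal I_n:\,k\in k_j}(1-p_j),
\qquad
I_n(k,\sigma_{-n})\triangleq-\log v_n(k,\sigma_{-n}), \tag{1}
$$

and its expected rate is

$$
R_n(\sigma)\triangleq p_n\sum_{k\in k_n}u_n(k)\,v_n(k,\sigma_{-n}). \tag{2}
$$

At each updating time, a random set of *active* users may revise their strategies. This set is drawn independently of the past, by one of two mechanisms.

- Under the *backoff mechanism*, users draw i.i.d. continuous backoff times, and a user that becomes active silences its neighbors. Hence neighbors are never active together, and each user is active with positive probability.
- Under the *probabilistic mechanism*, each user $n$ is active independently with probability $q_n\in(0,1)$.

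## III. Rate Maximization: The Non-Cooperative Setting

In the DRM game, the attempt probability of user $n$ is fixed at $p_n=P_n\in[0,1)$, and the user chooses $k_n$ to maximize $R_n$. A maximizer is called a BR. A profile in which every user plays a BR is a Nash equilibrium point (NEP). We put

$$
w_n\triangleq\log\frac{1}{1-P_n}.
$$

### A. The Best-Response Potential

**Definition 1 ([3]).** A real-valued function $\phi$ of the profile is a *best-response potential* for the DRM game if, for all $n$ and $\sigma_{-n}$, the following two sets are equal:

$$
\arg\max_{k_n\in\mathcal K_M}R_n(k_n,P_n,\sigma_{-n})
=\arg\max_{k_n\in\mathcal K_M}\phi(k_n,P_n,\sigma_{-n}). \tag{3}
$$

**Theorem 1 ([1, Theorem 1]).** *Let $1\le M\le K$, and let $0\le P_n<1$ and $u_n(k)>0$ for all $n,k$. On every undirected interference graph, the DRM game has the best-response potential*

$$
\phi(\sigma)=\sum_{i=1}^N w_i\sum_{k\in k_i}\left(\log u_i(k)-\frac{I_i(k,\sigma_{-i})}{2}\right). \tag{4}
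$$

*Proof.* By (1), $\sum_{k\in k_i}I_i(k,\sigma_{-i})=\sum_{j\in\mathcal I_i}w_j|k_i\cap k_j|$. Each edge is counted in (4) from both of its ends, so

$$
\phi(\sigma)=\sum_{i=1}^N w_i\sum_{k\in k_i}\log u_i(k)-\sum_{\{i,j\}\in E}w_iw_j\,|k_i\cap k_j|. \tag{5}
$$

Fix $n$ and $\sigma_{-n}$, and give channel $k$ the score $x(k)\triangleq u_n(k)v_n(k,\sigma_{-n})>0$. The terms of (5) that involve user $n$ add up to $w_n\sum_{k\in k_n}\bigl(\log u_n(k)-I_n(k,\sigma_{-n})\bigr)$. Hence, with $C$ independent of $k_n$,

$$
R_n=P_n\sum_{k\in k_n}x(k),
\qquad
\phi=C+w_n\sum_{k\in k_n}\log x(k). \tag{6}
$$

If $P_n=0$, both functions are constant in $k_n$. Otherwise $P_n,w_n>0$, and each function is maximized exactly when $k_n$ consists of $M$ channels with the largest summands, ties being broken in any way. Since $x$ and $\log x$ order the channels identically, the maximizers are the same. $\blacksquare$

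**Remark 1.** The proof is unchanged if each user $n$ selects $M_n$ channels from its own permitted set $\mathcal K^{(n)}\subseteq\mathcal K$, where $M_n\le|\mathcal K^{(n)}|$. This includes the hierarchical model of [1, Remark 1].

**Remark 2.** Equation (6) also shows why improvement paths can cycle. A user values the *sum* of its per-channel rates, whereas $\phi$ follows their *product*. In the cycle of [1, Appendix A], every move changes the mover's per-channel rates from $(\tfrac12,\tfrac12)$ to $(1,\tfrac14)$. The sum grows, but the product, and hence $\phi$, stays constant. An improvement that replaces only one channel raises both the sum and the product, so such improvements never cycle.

### B. Convergence of Best-Response Dynamics

In the BR-DRM algorithm of [1], every active user plays a BR to the current profile. We adopt the usual tie rule that a user who already plays a BR keeps its channels. Let $L\triangleq\binom KM^N$ be the number of profiles.

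**Corollary 1 (cf. [1, Corollary 1 and Proposition 1]).** *Under the assumptions of Theorem 1 and either update mechanism, BR-DRM with this tie rule reaches a NEP in finite time with probability one, and stays there. Under the backoff mechanism, the profile changes at most $L-1$ times.*

*Proof.* If no two active users are neighbors, their updates can be carried out one at a time with the same outcome. By Theorem 1, each user that moves then strictly increases $\phi$. As $\phi$ takes at most $L$ values, the second claim follows.

Under either mechanism there is a $\delta>0$ such that, for each $n$, with probability at least $\delta$ the active set contains $n$ and has no two neighbors. Thus, from any profile other than a NEP, $\phi$ strictly increases with probability at least $\delta$. It cannot do so $L$ times in a row. Hence, from any profile, a NEP is reached within $L$ steps with probability at least $\delta^L$, and by the tie rule it is never left. The probability of not being at a NEP after $\ell L$ steps is at most $(1-\delta^L)^\ell$, which tends to zero. $\blacksquare$

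## IV. Proportional Fairness: The Cooperative Setting

The cooperative convergence theorem of [1] also follows by collecting the terms that involve one user. The argument below is the standard combination of marginal-contribution utilities (see [7, Sec. III-C]) and log-linear learning [13], as in [1]. We claim no novelty for it.

Let $M=1$, and let users choose $p_n$ as well as the channel $k_n$. The set $\Sigma^*$ of proportionally fair profiles consists of the maximizers of $\Pi(\sigma)\triangleq\prod_nR_n(\sigma)$. Let $d_n(k)$ be the number of neighbors of $n$ on channel $k$. With $0^0=1$, the cooperative utility $F_n$ of [1] is given by

$$
e^{F_n(\sigma)}=u_n(k_n)\,v_n(k_n,\sigma_{-n})\,p_n(1-p_n)^{d_n(k_n)}. \tag{7}
$$

These are exactly the factors of $\Pi$ that involve user $n$. Therefore

$$
\Pi(\sigma)=D_n(\sigma_{-n})\,e^{F_n(\sigma)} \tag{8}
$$

for some function $D_n$. Wherever $\Pi>0$, taking logarithms shows that $\sum_n\log R_n$ is an exact potential for the utilities $F_n$, which is [1, Theorem 3].

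In the Noisy BR for Fairness (NBRF) algorithm of [1], each active user draws $\sigma_n$ from

$$
\mathcal A_n\triangleq\mathcal K\times\left\{1,\tfrac12,\dots,\tfrac1{|\mathcal I_n|+1}\right\}
$$

with probability proportional to $e^{\beta F_n}$, where $\beta>0$. The algorithm starts from a profile with $p_n=1/(d_n(k_n)+1)$ for all $n$.

**Theorem 2 ([1, Theorem 6]).** *Let $M=1$ and $u_n(k)>0$ for all $n,k$, and let $\sigma(t)$ be generated by NBRF under the backoff mechanism. For every $\epsilon>0$ and all sufficiently large $\beta$,*

$$
\lim_{t\to\infty}\Pr\bigl(\sigma(t)\in\Sigma^*\bigr)\ge1-\epsilon .
$$

*Proof.* Let $\Omega\triangleq\{\sigma\in\prod_n\mathcal A_n:\Pi(\sigma)>0\}$. This finite set contains the initial profile. The maximum of $\Pi$ over all profiles is attained and is positive, and $p(1-p)^d$ has the unique maximizer $1/(d+1)$ on $[0,1]$. Hence (7) and (8) give $\Sigma^*\subseteq\Omega$.

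Let $\pi_\beta$ be the distribution on $\Omega$ proportional to $\Pi^\beta$. By (8), an active user resamples $\sigma_n$ from $\pi_\beta(\cdot\mid\sigma_{-n})$. Active users are never neighbors, so they may be taken to do this one at a time. Thus $\sigma(t)$ is a Markov chain on $\Omega$ with stationary distribution $\pi_\beta$.

Staying put has positive probability, and so does every single-user move within $\Omega$. Such moves are reversible, and they connect every state to one fixed state: the non-isolated users first set $p_n=\frac12$, and then all users move to channel 1. The chain is therefore irreducible and aperiodic, and its law converges to $\pi_\beta$. Finally, $\pi_\beta(\Sigma^*)\to1$ as $\beta\to\infty$, because $\Sigma^*$ is the set of maximizers of $\Pi$ on $\Omega$. $\blacksquare$

## V. Conclusion

The best-response potential theorem of [1] was proved by writing the potential as a sum over users and edges. Seen by one user, the potential is the rate with each channel score replaced by its logarithm, up to scaling and a constant. This replacement does not change which $M$ channels are best. The argument gives only an exponential bound on the number of updates, and sharper convergence-time bounds are not addressed here.

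## VI. Appendix: Channels with Zero Rate

The model of [1] allows $u_n(k)=0$, in which case (4) is not real-valued.

Suppose first that every user has at least $M$ channels of positive rate. Replace each zero rate by a number $\eta>0$ satisfying

$$
\eta<u_n(k)\prod_{j\in\mathcal I_n}(1-P_j)\qquad\text{whenever }u_n(k)>0 .
$$

Both before and after the replacement, and for every $\sigma_{-n}$, each affected channel of user $n$ scores strictly below each of its unaffected channels. The $M$ best channels are thus always unaffected, and no BR changes. By Theorem 1, the function (4) computed with the modified rates is a BR potential for the original game.

Without this condition, a BR potential need not exist. Take two neighbors with $K=2$, $M=1$, $P_1=P_2=\frac12$, $u_1\equiv0$ and $u_2\equiv1$. User 1 is always indifferent, so (3) forces any BR potential to be independent of $k_1$. By (3) again, the BR of user 2 would then be independent of $k_1$. However, its unique BR is the channel that user 1 does not use.
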